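# Pin It Back: The Cubic Price of Tracing Multi-Bit LLM Watermarks with Public Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Colluding accounts can rewrite a watermarked text so that it decodes to an innocent user's identifier. The one thing they cannot do is tell apart *twin* message positions. We ask whether a provider can use this limitation to convict them, even if every identifier is public, and we determine the cost. Consider $n$ colluders, $L$-bit identifiers, watermark strength $\eta$ and framing probability $\varepsilon$. For small $\varepsilon$ and all $L$ above a fixed polynomial, the optimal text length is

$$\Theta\!\left(\frac{n^3\ln(1/\varepsilon)}{\eta^2\min(n,\log L)}\right).$$

Secret codewords achieve $n^2$, so publishing polynomially long identifiers costs a factor $n/\log L$. With unlimited text and $n^4\le U\le 2^n$ users, the shortest identifiers that permit tracing have $n^3\log U$ bits, up to a factor $\log^3 n$. We also find the optimal length of fingerprinting codes whose only secret is a permutation, which is shorter than the Boneh–Shaw code by a logarithmic factor.

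## 1 Introduction

A multi-bit watermark writes an account identifier into generated text. Batorski, Spurek and Swoboda (2026) showed that a few accounts can displace this identifier without the key. By comparing their green lists, the accounts learn the hidden message position of each context up to its *twin class*. They then reach every target that differs from their own identifiers by a constant on each class.

That work treats twin classes as an obstacle to the attacker. They are also evidence. The attacker's votes can depend on a member's bit, but not on an outsider's bit within a class. A provider who designs the identifiers and the decoder together might therefore ignore the forged message and name its author. We ask: **how much text, and how long an identifier, does it take to pin a displaced text back on a colluder?**

Optimal fingerprinting codes do not answer this, because they keep the victim's codeword secret. A displacement attacker starts from the victim's identifier. We let the attacker know all identifiers and choose which accounts to hold.

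We prove the following.

- **Text length.** We give a lower bound for all identifiers and decoders, and a construction that matches it up to a constant (Theorems 1 and 2). The construction handles any number of users and scores each user separately.
- **Identifier length.** Making every user unreachable takes about $n^2\log U$ bits, whereas tracing takes about $n^3\log U$ (Theorem 3).
- **Permutation codes.** We determine their optimal length up to a constant (Theorem 4).

## 2 Related Work

**Multi-bit watermarks.** We use the binary position–color watermark of Yoo et al. (2024), in the ideal-key model of Batorski et al. (2026). Cohen et al. (2025) trace colluding users by embedding a fingerprinting code whose codewords stay secret. Li et al. (2026) determine the token cost of attribution without collusion or framing.

**Fingerprinting.** Boneh and Shaw (1998) protect $n$ users with length $O(n^3\log(n/\varepsilon))$, using only a secret permutation. Barg et al. (2003) combine public outer codes with randomized inner codes. Tardos (2008) proved that $\Theta(n^2\log(1/\varepsilon))$ is optimal when codewords are secret.

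The closest earlier result is due to Peikert, shelat and Smith (2003). With a weighted coin-flipping attack they proved an $\Omega((n^3/\log n)\log(1/n\varepsilon))$ bound for codes of the Boneh–Shaw type and very small $\varepsilon$. Theorem 1 uses an attack of the same kind, and extends the bound to arbitrary public identifiers, polynomially small $\varepsilon$ and weak watermarks. To our knowledge, the matching constructions and Theorem 3 are new.

**Techniques.** Our chains come from Boneh and Shaw, and the biased bits inside them from Tardos. Discretizing the bias by quadrature follows Nuida et al. (2009) and Laarhoven and de Weger (2013); we use the rule of Fejér (1933). The derivative identity behind the score appears in Dwork et al. (2015). Theorem 3 uses the parent-identifying decoder of Hollmann et al. (1998) and a rank bound of Alon (2009).

## 3 Method

Throughout, $\log$ is binary and $c,C$ are positive absolute constants.

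**Watermark.** A public *registry* gives each user $u\in[U]$ an identifier in $\{\pm1\}^L$. Let $x_j\in\{\pm1\}^U$ list the $j$-th bits of all users. Independently for every context, the key draws a uniform position $J\in[L]$ and a uniform split of the vocabulary into two halves, colored $\pm1$. The green list of $u$ is the half of color $x_{J,u}$. A decoder knows the key and accuses a set of users.

We measure a text by its number of distinct contexts. For the $t$-th of them, $J_t$ is its position and the *vote* $y_t$ is the color of the token after its first occurrence. We assume that each half always contains a token leading to a new context.

**Attacks.** A *coalition* $M$ is a nonempty set of at most $n$ users, one of whom is the reference. Its *view* consists of its members' green lists at all contexts. An *attack* is any randomized map from the view to a text.

Positions $j,j'$ are twins if $x_j=\pm x_{j'}$ on $M$. The reference list is independent of $J$, and the other lists reveal exactly the twin class. Hence:

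> **(V)** Given the view and the text, the $J_t$ are independent and uniform on their twin classes.

A context is *unanimous* if all members have the same list there. Let $s_t=1$ if the $t$-th token is green for the reference and $s_t=-1$ otherwise, so that $y_t=s_t\,x_{J_t,\mathrm{ref}}$. The coalition's mark on the first $T$ contexts is

$$\Delta:=\sum_{t\le T\text{ unanimous}}s_t .$$

**Marking.** A text that ignores the watermark cannot be traced, so some mark must remain. A *rewriter* is an attack that writes from left to right. It may know the reference lists in advance, but it learns the other lists at a context only on reaching it.

A rewriter is *$\eta$-marking*, for $0<\eta\le1$, if the conditional mean of $s_t$ is at least $\eta$ at every new unanimous context, or at most $-\eta$ at every such context. The unanimous contexts form one twin class. So the hard-sampling attack of Batorski et al., run on the coalition's own text, is $1$-marking for every target.

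**Tracing.** A registry and a decoder *trace at length $T$* if the following hold for every coalition.

- **(T1)** Under every attack, each outsider is accused with probability at most $\varepsilon$.
- **(T2)** Under every $\eta$-marking rewriter with $T$ distinct contexts, some member is accused with probability at least $1/2$.

### 3.1 Text length

**Lower bound.** The coalition sees at most $2L$ patterns of bits, so most members' bits are nearly predictable from the others. If the vote depends smoothly on the members, any one member can be dropped and imitated.

**Theorem 1 (Imitation bound).** *Let $2\le n\le U$ and $\varepsilon\le(2n)^{-4}$. Every registry and decoder that trace at length $T$ satisfy*

$$T\ \ge\ c\,\frac{n^3\ln(1/\varepsilon)}{\eta^2\min(n,\log 2L)} .$$

The proof is in Appendix A.

**Construction.** We arrange the positions in chains that run from the all-minus column to the all-plus column. Each link, called a *cell*, randomizes one group of users and fixes everyone else. A typical group contains about $\min(n,\log L)$ colluders, few enough that the cell can contain all their patterns. Along a chain the colluders' scores telescope to the mark, while an outsider's score is nearly unbiased in every twin class.

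A chosen coalition can overload some cells and then concentrate its text there. The decoder limits this by reading only one token per chain.

**Theorem 2 (Optimal tracing).** *Let $2\le n\le U$, $\varepsilon\le1/U$ and $L\ge(n\ln(1/\varepsilon)/\eta)^{C_0}$, for an absolute constant $C_0$. There are a registry and a decoder that trace at a length*

$$T\ \le\ C\,\frac{n^3\ln(1/\varepsilon)}{\eta^2\min(n,\log L)},$$

*with probability $1-\varepsilon$ in (T2). Moreover, for every attack, whether or not it is a rewriter, the probability that the text has at least $T$ distinct contexts, $|\Delta|\ge\eta T/4$, and no member is accused is at most $\varepsilon$. The decoder evaluates at most $T$ scores per user.*

The proof is in Appendix B. The two theorems match in their common range. In particular, for small $\varepsilon$, public identifiers attain the quadratic rate only when $L=2^{\Omega(n)}$.

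### 3.2 Identifier length

With many users, short identifiers fail however long the text is. The attacker recruits helpers whose lists determine the victim's bit at the few positions where it matters.

**Theorem 3 (Identifier bound).** *Let $n$ be sufficiently large, $n^4\le U\le2^n$ and $0<\varepsilon<1/n$. The least $L$ for which some registry and decoder trace at some length satisfies*

$$c\,\frac{n^3\log U}{\log^3n}\ \le\ L\ \le\ C\,n^3\log U\,\log^3n .$$

The proof is in Appendix C.

**Remark.** Step 1 of that proof shows that if $L\le c\,n^2\log U/\log^3n$, then all but $\sqrt U$ users are reachable by some coalition of other users. Conversely, a cover-free code of length $O(n^2\log U)$ (Erdős et al., 1985) gives each outsider a position where it has $+1$ and all members have $-1$. Adding an all-minus column makes the outsider unreachable, because the two positions are twins and its bits there differ. Tracing thus costs about $n$ times more bits than unreachability.

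### 3.3 Permutation codes

In a *permutation code* the registry is public, the $L$ positions are secretly and uniformly permuted, and each is read once. The coalition sees its permuted codewords. It outputs a word that agrees with them wherever they all agree. The requirements are (T1) and (T2).

**Theorem 4 (Optimal permutation codes).** *For $U=n\ge2$ and $\varepsilon\le(2n)^{-4}$, the optimal length is*

$$\Theta\!\left(\frac{n^3\ln(1/\varepsilon)}{\min\{n,\ \log(n\ln(1/\varepsilon))\}}\right).$$

The proof is in Appendix D. For polynomially small $\varepsilon$ the optimum is $\Theta(n^3)$, against $\Theta(n^3\log n)$ for Boneh–Shaw.

## 4 Conclusion

Twin classes suffice to trace a displacement attack, even when the attacker knows every identifier. The price is cubic in the size of the coalition, in tokens and in identifier bits. Longer identifiers reduce the text length only by their logarithm.

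## Limitations

We treat binary watermarks with an ideal key and report no experiments. The constants are large, and the constructions are not meant for 200-token texts. The identifiers of Theorem 2 are longer than the text. The construction for Theorem 3 uses long texts and an exhaustive decoder. We do not know whether both resources can be nearly cubic at once when $U$ is much larger than $n$.

## Ethics Statement

The attacks here are analyzed mathematically and were not run against any service. They delimit when a decoded identifier can count as evidence against a user.

## A Proof of the imitation bound

**Step 1: find a coalition of predictable members.** Let $X=\sigma x_J$, with a uniform sign $\sigma$ and a uniform position $J$. Thus $X$ records for whom a random half is green. Put $h=\min(n,\log2L)$.

Start from any set $S$ of $n$ users, so that $H(X_S)\le h$ bits. While some $v\in S$ has $H(X_v\mid X_{S-v})>2h/n$, remove it. Each removal lowers $H(X_S)$ by more than $2h/n$, so we end with $s:=|S|>n/2$.

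Fix $v\in S$ and put $\alpha=\Pr[X_v=1\mid X_{S-v}]$. Binary entropy is at least $4\alpha(1-\alpha)$, so

$$\mathbb E[\alpha(1-\alpha)]\le h/(2n).\tag{1}$$

**Step 2: define the attack and its imitation.** Put

$$\varphi(t)=\frac{t^3}{t^3+(1-t)^3},\qquad F(a)=\tfrac12+\eta\bigl(\varphi(a/s)-\tfrac12\bigr).$$

Coalition $S$ chooses a half that is green for $a$ members with probability $F(a)$. It then takes a uniform token of that half among those leading to a new context. Since $F(a)+F(s-a)=1$, this is a well-defined $\eta$-marking rewriter.

Coalition $S-v$ does the same with probability

$$Q=\alpha F(a+1)+(1-\alpha)F(a),$$

where $a$ now counts its own members. It computes $\alpha$ from the public registry. As $X$ and $-X$ have the same law, its probabilities for the two halves also sum to one.

**Step 3: compare one vote.** The mean $\chi^2$-divergence of the first vote law from the second is

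$$\chi^2=\mathbb E\,\frac{\alpha(1-\alpha)d^2}{Q(1-Q)},\qquad d=F(a+1)-F(a).$$

Passing from $\eta=1$ to general $\eta$ multiplies $d$ by $\eta$ and moves $Q$ toward $1/2$. So it suffices to bound the case $\eta=1$ and multiply by $\eta^2$. We use

$$t^3\le\varphi(t)\le4t^3,\qquad \varphi'(t)\le48\min(t,1-t)^2 .$$

For $1\le a\le s-2$, put $\tau=\min(a,s-1-a)/s\ge1/s$. Then $d\le192\tau^2/s$ and $Q(1-Q)\ge\tau^3/2$. The integrand is therefore at most $C\alpha(1-\alpha)/s^2$.

For $a=0$ we have $Q=\alpha d\le1/2$, so the integrand is at most $2d\le8/s^3$. It is zero if $\alpha=0$. The case $a=s-1$ is symmetric.

By (1), $\chi^2\le C\eta^2h/n^3$.

**Step 4: compare the texts.** Every context is new, so the positions $J_t$ are independent and uniform. The likelihood ratio of the two laws of (key, text) is the product of the ratios of the votes. Its second moment under the imitation is $(1+\chi^2)^T$.

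The imitation accuses $v$ with probability at most $\varepsilon$, by (T1). By Cauchy–Schwarz, the attack of $S$ accuses $v$ with probability at most $(\varepsilon e^{T\chi^2})^{1/2}$. Summing over $v\in S$ and using (T2) gives

$$C\eta^2hT/n^3\ \ge\ \ln\frac1{4n^2\varepsilon}\ \ge\ \tfrac12\ln(1/\varepsilon).\qquad\blacksquare$$

## B Proof of optimal tracing

Put $g=\lfloor(\log L)/10\rfloor$, and let $k$ be the largest odd integer not exceeding $\min(n,g)+1$. Set

$$q=\Bigl\lceil\frac{6n}k\Bigr\rceil\le\frac{8n}k,\qquad T=\Bigl\lceil\frac{C_1n^3\ln(1/\varepsilon)}{\eta^2k}\Bigr\rceil,\qquad B=\Bigl\lceil\frac{16T}\eta\Bigr\rceil,$$

$$r=\frac{2n\log U}k,\qquad \xi=8^{-g},\qquad \lambda=\frac{\eta}{10^5n}.$$

We take $C_1$ large and then $C_0$ large. This makes $g$ exceed any required constant and gives $Bq\le2^{g/2}$. Note that $k\ge3$ and $r,\ln U\le T$.

**Step 1: spread every coalition.** For each chain $b\in[B]$, assign the users independently and uniformly to groups $1,\dots,q$. A chain is *crowded* for $M$ if some group contains more than $k$ members.

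This is impossible if $k\ge n$. Otherwise $k\ge g$, and a chain is crowded with probability at most $q(en/kq)^k\le q2^{-k}$. The probability of more than $r$ crowded chains is at most

$$(Bq2^{-k})^{\lfloor r\rfloor+1}<2^{-kr/2}=U^{-n}.$$

By a union bound over $n$-sets, we can fix assignments for which every coalition has at most $r$ crowded chains.

**Step 2: build the registry.** For $l\in[k]$ let $\theta_l=(2l-1)\pi/(2k)$ and $p_l=\cos\theta_l$. In the *ideal law*, $l$ is uniform and the users' bits are independent with mean $p_l$.

For each $l$, fix $D=\lceil Ck\ln U/\xi^2\rceil$ vectors in $\{\pm1\}^U$ such that every pattern on at most $k+1$ users has frequency within $\xi$ of its ideal probability given $l$. Random vectors work, by Hoeffding's inequality and a union bound over at most $k(3U)^{k+1}$ events.

Cell $(b,i)$ has one position for each of these $kD$ vectors. At that position:

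- groups before $i$ get $+1$;
- groups after $i$ get $-1$;
- users in group $i$ get their entries of the vector.

This makes $BqkD\le2^{9g}\le L/4$ positions. Repeat them all equally often until they form a share $\beta\in[1/4,1/2]$ of $[L]$. Fill the rest with all-plus columns, which belong to no chain.

At a position $j$ of cell $(b,i)$ with node $l$, a user $u$ of group $i$ has the score

$$\psi_u(j)=\rho(\theta_l)\,\frac{x_{j,u}-p_l}{1-p_l^2},\qquad \rho(\theta)=1-2\sum_{e=1}^{(k-1)/2}\frac{\cos2e\theta}{4e^2-1}.$$

All other scores are zero.

The function $\rho$ is a partial Fourier sum of $\frac\pi2|\sin\theta|$, with tail at most $1/k$. Since $\sin\theta_l\ge1/k$, we get

$$|\rho(\theta_l)|\le3\sin\theta_l,\qquad|\psi_u|\le6k.$$

Averaging over the nodes $\theta_l$ equals averaging over $[0,\pi]$ for cosine polynomials of degree below $2k$. The frequencies omitted from $\rho$ exceed $k$. Hence every polynomial $R$ of degree below $k$ satisfies

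$$\frac1k\sum_l\rho(\theta_l)R(p_l)=\frac12\int_0^\pi R(\cos\theta)\sin\theta\,d\theta=\frac12\int_{-1}^1R.\tag{2}$$

**Step 3: compute the moments in a cell.** Take a cell of an uncrowded chain, and let $I$ be the members in its group, so $|I|\le k$. For $w\in\{\pm1\}^I$, let $\mathbf 1_w$ indicate that their bits equal $w$. Put $P_w(p)=\prod_{u\in I}(1+w_up)/2$. Under the ideal law,

$$\mathbb E[\mathbf 1_w\psi_v]=0\quad(v\notin M),\tag{3}$$

$$\mathbb E\Bigl[\mathbf 1_w\sum_{u\in M}\psi_u\Bigr]=\tfrac12\bigl(P_w(1)-P_w(-1)\bigr),\tag{4}$$

$$\mathbb E\Bigl[\mathbf 1_w\sum_{u\in M}\psi_u^2\Bigr]\le24k\Pr[w].\tag{5}$$

Equation (3) follows from independence given $l$. Equation (4) is (2) applied to

$$P_w'(p)=P_w(p)\sum_{u\in I}\frac{w_u-p}{1-p^2}.$$

For (5), on the pattern $w$ we have $\psi_u^2\le9(1-w_up_l)/(1+w_up_l)$. So $\mathbb E[\mathbf 1_w\psi_u^2]$ is at most nine times the probability of $w$ with bit $u$ flipped.

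Suppose $w$ has $a$ pluses and $a'$ minuses. Exactness of the node average gives $\Pr[w]=\mathrm B(a+\frac12,a'+\frac12)/\pi$, with $\mathrm B$ the beta function. Flipping a plus multiplies this by $(a'+\frac12)/(a-\frac12)$, and symmetrically for a minus. These ratios sum over $u$ to at most $(2a'+1)+(2a+1)$. Finally, $9(2k+2)\le24k$.

We now pass to the actual law of a uniform position in the cell. As $k$ is odd, one node has $p_l=0$, so $\Pr[w]\ge2^{-k}/k\ge2\xi$. Hence $\Pr_{\rm act}[w]\ge\Pr[w]/2$. Any function $f$ of $l$ and the bits of $I\cup\{v\}$ then satisfies

$$\bigl|\mathbb E_{\rm act}[\mathbf 1_wf]-\mathbb E[\mathbf 1_wf]\bigr|\le2\xi\|f\|_\infty\le\delta\|f\|_\infty\Pr\nolimits_{\rm act}[w],\tag{6}$$

where $\delta:=4k2^k\xi$. Because $k\le g+1$ and $T\le2^{g/2}$, we have $36k^3\delta T\le1$.

**Step 4: define the decoder and protect outsiders.** Among the first $T$ distinct contexts, *count* $t$ if $J_t$ lies in a chain that contains no earlier $J_{t'}$. Put

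$$E_u^\pm=\prod_{t\text{ counted}}\bigl(1\pm\lambda y_t\psi_u(J_t)\bigr).$$

Accuse $u$ if $\max(E_u^+,E_u^-)\ge6U/\varepsilon$.

Each factor lies in $[e^{-12k\lambda},e^{12k\lambda}]$, and at most $r$ factors come from crowded chains. Their product therefore lies in $[1/U,U]$.

Let $v\notin M$. Condition on the view, the text, and the cell (if any) and reference bit of every $J_t$. This fixes the votes and the counted contexts. By (V), the counted positions remain independent, each uniform in its cell subject to a pattern $w$.

By (3) and (6), each uncrowded factor has mean at most $1+6k\lambda\delta$. Hence $\mathbb E[E_v^\pm]\le eU$. By Markov's inequality, $v$ is accused with probability at most $2e\varepsilon/6\le\varepsilon$. This proves (T1).

**Step 5: trace a marked text.** Condition on a view and a text with $\Delta\ge\eta T/4$. For $\Delta\le-\eta T/4$, use $E^-$ in the same way.

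Reveal $J_1,J_2,\dots$ in order. Let $\mathcal B_t$ be the set of uncrowded chains not hit before time $t$, so that

$$|\mathcal B_t|\ge B-T-r\ge(1-\eta/8)B.$$

Let $Z_t$ indicate that $J_t$ lies in one of these chains, and put

$$G_t=\prod_{u\in M}\bigl(1+\lambda Z_ty_t\psi_u(J_t)\bigr)^{-1/n}.$$

Pad this product with ones to $n$ factors and apply the AM–GM inequality. Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$,

$$G_t\le1-\frac\lambda nZ_ty_t\sum_{u\in M}\psi_u+\frac{2\lambda^2}nZ_t\sum_{u\in M}\psi_u^2.\tag{7}$$

Fix an uncrowded chain. Let $e_i\in\{\pm1\}^M$ be $+1$ exactly on the groups up to $i$. For any $x\in\{\pm1\}^M$, equation (4) gives, under the ideal law,

$$\sum_{i=1}^q\mathbb E_{\text{cell }i}\Bigl[\mathbf 1\{x_J|_M=x\}\sum_{u\in M}\psi_u\Bigr]=\frac12\sum_{i=1}^q\bigl(\mathbf 1\{x=e_i\}-\mathbf 1\{x=e_{i-1}\}\bigr).$$

The right side telescopes. It equals $1/2$ for the all-plus pattern, $-1/2$ for the all-minus pattern, and $0$ otherwise.

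A twin class is a pair $\{x,-x\}$ with $x_{\rm ref}=1$. On its two parts the vote is $s_t$ and $-s_t$. So each uncrowded chain contributes $s_t$ to the unanimous class and nothing to any other class.

Each cell has probability $\beta/(Bq)$, and the unanimous class has probability $\omega\in[1/2,1]$. Put $\gamma=\beta/(q\omega)\ge1/(4q)$. Using (6) for the error, we obtain, conditionally on $J_1,\dots,J_{t-1}$,

$$\mathbb E\Bigl[Z_ty_t\sum_{u\in M}\psi_u\Bigr]\ge\gamma\bigl(s_t\mathbf 1\{t\text{ unanimous}\}-\eta/8\bigr)-6k^2\delta .$$

Likewise, (5) and (6) give

$$\mathbb E\Bigl[Z_t\sum_{u\in M}\psi_u^2\Bigr]\le48k+36k^3\delta\le49k .$$

The right sides do not depend on the revealed positions. The first sums over $t$ to at least $\gamma\eta T/8-1\ge\eta kT/(256n)-1$. Iterating (7) yields

$$\mathbb E\prod_tG_t\le\exp\Bigl(1-\frac{\lambda kT}n\Bigl(\frac\eta{256n}-98\lambda\Bigr)\Bigr)\le e\,\varepsilon^{C_1/(4\cdot10^7)}.$$

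If no member is accused, the uncrowded part of each member's $E_u^+$ is below $6U^2/\varepsilon$. Then $\prod_tG_t\ge\varepsilon^3/6$. For large $C_1$, Markov's inequality bounds the probability of this by $\varepsilon/2$.

**Step 6: treat rewriters.** For a rewriter, each new position is uniform given the past, so its context is unanimous with probability $\omega\ge1/2$. If the rewriter is $\eta$-marking, the increments of $\Delta$ thus have conditional means all at least $\eta/2$, or all at most $-\eta/2$. Azuma's inequality gives

$$\Pr[|\Delta|<\eta T/4]\le e^{-\eta^2T/32}\le\varepsilon/2.$$

With Step 5, this proves (T2) with probability $1-\varepsilon$. $\blacksquare$

## C Proof of the identifier bound

We use the following theorem of Alon (2009). An $N\times N$ real matrix with unit diagonal and off-diagonal entries at most $\gamma$ in absolute value, where $1/(2\sqrt N)\le\gamma<1/4$, has rank at least $c\ln N/(\gamma^2\ln(1/\gamma))$.

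Put $s=\lfloor n/2\rfloor$. Steps 1 and 2 prove the lower bound, and Steps 3 and 4 the upper bound.

**Step 1: find helpers on a small set of positions.** Call $P\subseteq[L]$ *small* if $|P|\le c_1n^2\ln U/\ln^3n$, for a small constant $c_1$. Call $v$ *computable on $P$* if there is a set $W$ of at most $s$ other users such that $z_W$ determines $z_v$ for all $z\in\{\pm x_j:j\in P\}$. We claim that on a small set, fewer than $\sqrt U$ users fail to be computable.

There are at most $|P|^2\le n^6$ pairs $(z,z')$ of such vectors with $z_v=1$ and $z'_v=-1$. Put $\gamma=13\ln n/n$. Repeatedly add to $W$ a user other than $v$ whose bit separates at least a $\gamma$ fraction of the pairs not yet separated. Since $(1-\gamma)^sn^6<1$, this succeeds within $s$ rounds unless it gets stuck.

If it gets stuck, let $w_v\in\mathbb R^U$ be the average of $(z-z')/2$ over the remaining pairs. Its $v$-th entry is $1$, and all its other entries are below $\gamma$ in absolute value. It lies in the span of $\{x_j:j\in P\}$.

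If $N=\lceil\sqrt U\rceil\ge n^2$ users were stuck, their vectors would give an $N\times N$ matrix of rank at most $|P|$. For small $c_1$ this contradicts Alon's theorem.

**Step 2: build an attack that needs no particular member.** For a set $A$ of users, let $\mu_A(j)$ be the smaller of the numbers of pluses and minuses of $x_j$ on $A$. Put $P(A,\ell)=\{j:\mu_A(j)=\ell\}$ for $0\le\ell\le s/4$.

Draw a set $S$ of $s$ distinct users at random. Given the other members, each member is uniform over at least $U/2$ users. For a fixed member $v$ and level $\ell$, the probability that $P(S-v,\ell)$ is small and $v$ is not computable on it is therefore at most $2/\sqrt U\le2/n^2$. There are fewer than $n^2/2$ such pairs. Fix an $S$ for which this never happens.

By averaging, some level $\ell$ has at most $8L/s$ positions with $\mu_S(j)\in\{\ell,\ell+1\}$. These positions include $P(S-v,\ell)$ for every $v\in S$. If $L\le c\,n^3\log U/\log^3n$, all these sets are small.

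Coalition $S$ now acts as follows. If one half is green for at most $\ell$ members, it chooses the other half. Otherwise it tosses a fair coin. Tokens are chosen as in Appendix A. This rewriter is $1$-marking.

Without $v$, the coalition can follow the same rule except on $P(S-v,\ell)$, whose contexts it recognizes. There, at most $s$ helpers determine the list of $v$. So a coalition of at most $n$ users, not containing $v$, produces exactly the same law of key and text.

By (T1), each $v\in S$ is accused with probability at most $\varepsilon$. Since $s\varepsilon<1/2$, (T2) fails at every length.

**Step 3: build short identifiers.** Put $k=\lceil\log4n\rceil$ and $K=2k(k+1)$. A chain consists of independent uniform maps $a:[U]\to[n]$ and $f_1,\dots,f_k:[U]\to[K]$. Its positions are the triples $(i,e,t)\in[n]\times[k]\times\{0,\dots,K\}$. User $u$ gets $+1$ exactly when

$$a(u)<i,\qquad\text{or}\qquad a(u)=i\ \text{ and }\ f_e(u)\le t.$$

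A *configuration* is a coalition $M$ together with a coalition $M_v\not\ni v$ for each $v\in M$. A chain *serves* it if every $i$ has an index $e(i)$ with this property: $f_{e(i)}(u)\ne f_{e(i)}(v)$ whenever $v\in M$, $u\in(M\cup M_v)-v$ and $a(u)=a(v)=i$.

A given $v$ shares its group with more than $k$ users of $(M\cup M_v)-v$ with probability at most $(2e/k)^k\le1/(4n)$, where $e$ is Euler's number. If this happens for no $v$, each group has at most $k(k+1)$ constraints. Each of the $k$ maps then meets them with probability at least $1/2$, so all fail with probability at most $1/(4n)$.

Hence a chain serves a given configuration with probability at least $1/2$. There are at most $(U+1)^{n(n+1)}$ configurations, so some family of $O(n^2\log U)$ chains serves them all. This gives $L=O(n^3\log U\log^3n)$.

**Step 4: decode.** Put $\zeta=\eta/(6n)$ and $T=\lceil Cn^2L^2\ln(L/\varepsilon)/\eta^2\rceil$. Accuse nobody on shorter texts. Otherwise compute

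$$Y(j)=\frac LT\sum_{t\le T}y_t\mathbf 1\{J_t=j\}.$$

A coalition *explains* the text if $|Y(j)-Y(j')|\le2\zeta$ whenever $x_j=x_{j'}$ on that coalition. If some coalition explains the text, accuse the users who belong to every such coalition.

By (V), the conditional mean of $Y(j)$ depends only on $x_j|_M$. By Hoeffding's inequality, with probability at least $1-\varepsilon$ every $Y(j)$ is within $\zeta$ of its mean. Then $M$ explains the text and no outsider is accused. This proves (T1).

Let $\omega\ge1/L$ be the share of unanimous positions. For an $\eta$-marking rewriter, Azuma's inequality gives $|\Delta|\ge\eta\omega T/2$ with probability at least $1-\varepsilon$. At positions that are all plus or all minus on $M$, the mean of $Y$ is $\pm\Delta/(\omega T)$ respectively. On both good events, the values of $Y$ at two such opposite positions differ by at least $\eta-2\zeta>4n\zeta$.

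Suppose nevertheless that no member is accused. Then each $v\in M$ has an explaining coalition $M_v\not\ni v$. Take a chain that serves this configuration. For $v\in M$, with $i=a(v)$ and $e=e(i)$, define

$$j_v^-=(i,e,f_e(v)-1),\qquad j_v^+=(i,e,f_e(v)).$$

These two positions agree on $M_v$. Order the members lexicographically by $(i,f_e(v))$. Then $j_v^+$ agrees on $M$ with $j_{v'}^-$ for the next member $v'$.

This is a path of fewer than $2n$ steps from an all-minus pattern on $M$ to an all-plus pattern. Each step changes $Y$ by at most $2\zeta$, a contradiction. So (T2) holds with probability at least $1-2\varepsilon$. $\blacksquare$

## D Proof for permutation codes

**Step 1: lower bound.** Run Appendix A with $\eta=1$, reading each position once. Let $\chi_j^2$ be the divergence at position $j$, whose average is $\chi^2$. The second moment of the likelihood ratio is $\prod_j(1+\chi_j^2)\le e^{L\chi^2}$. Hence

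$$L\min(n,\log2L)\ge c\,n^3\ln(1/\varepsilon).$$

If $L\le n^3\ln(1/\varepsilon)$, then $\log2L=O(\log(n\ln(1/\varepsilon)))$ and the bound follows. Otherwise it is immediate.

**Step 2: build the code.** Put

$$k=\min\{n,\lfloor\log(n^2\ln(1/\varepsilon))\rfloor\},\qquad W=46n^2\ln(1/\varepsilon)/\sqrt k.$$

Add fewer than $k$ dummy users and split all users into $q=\lceil n/k\rceil$ groups of size $k$.

For each group $i$ and each $w\in\{\pm1\}^k$, use the column that is $+1$ on earlier groups, $w$ on group $i$, and $-1$ on later groups. If $w$ has $a$ pluses, repeat this column

$$N_a=\Bigl\lceil W\Big/\Bigl(\tbinom ka\sqrt{1+\min(a,k-a)}\Bigr)\Bigr\rceil$$

times. The last column of a group equals the first column of the next, and we use the same copies for both. The length is at most

$$q\bigl(2^k+4W\sqrt{k+1}\bigr)=O(n^3\ln(1/\varepsilon)/k).$$

**Step 3: accuse.** Let $\bar y(w)$ be the mean output on the copies of $w$, and let $a(w)$ count the pluses of $w$. Let $w^u$ be $w$ with the bit of $u$ raised to $+1$. Give $u$ the score

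$$\sum_{w:\,w_u=-1}\frac{\bar y(w^u)-\bar y(w)}{k\binom{k-1}{a(w)}},$$

where $w$ ranges over the patterns of its group.

The cube has $k\binom{k-1}a$ edges between levels $a$ and $a+1$, and they meet the vertices of each level equally often. So the scores telescope, first across levels and then across groups. Their total is $\bar y(\text{all plus})-\bar y(\text{all minus})=2$.

Accuse every real user whose score is at least $1/n$. There are at most $2n$ users including the dummies, so one of them reaches this score.

**Step 4: protect outsiders.** Let $u$ be an outsider or a dummy. Reveal the permutation except inside each pair $\{w,w^u\}$. This determines the coalition's view, so we may fix its output. The splits inside the pairs remain uniform and independent.

In a pair of sizes $N\le N'$, the difference of the two means is a fixed multiple, at most $2$ in absolute value, of the centered mean of $N$ draws without replacement. By Hoeffding (1963), it is sub-Gaussian with variance proxy $4/N$. The score therefore has proxy at most

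$$\sum_{a=0}^{k-1}\frac4{k^2\binom{k-1}a}\Bigl(\frac1{N_a}+\frac1{N_{a+1}}\Bigr)\le\frac8{kW}\sum_{e=1}^k\frac{\sqrt{1+e}}e\le\frac{23}{W\sqrt k}.$$

It reaches $1/n$ with probability at most $\exp(-W\sqrt k/(46n^2))=\varepsilon$, which proves (T1). With probability at least $1-2n\varepsilon\ge1/2$, no outsider or dummy reaches $1/n$, and then a member is accused. $\blacksquare$
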